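# Optimal Instance Dependent Noise for Local Information Privacy at High Resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much noise each value of the data must receive under $\epsilon$-local information privacy (LIP) with a known prior on $\mathbb R^d$. We answer the question in the high resolution limit $\epsilon\to\infty$: the release should be spread over the ball of prior mass $e^{-\epsilon}$ around the input. We turn this rule into an exactly private mechanism and obtain the least distortion, with its exact constant, for the $r$th power of any norm. For $r<d$ the prior needs only a moment condition. For $r\ge d$ it needs compact support, and for $r=d$ also a density that is positive almost everywhere on the support. Under the same conditions we find the exact asymptotics for local differential privacy (LDP). We also find them for additive noise, for positive continuous densities on smooth convex bodies. For a smooth compactly supported density, positive almost everywhere on its support, the least mean square error under LIP has order $e^{-\epsilon\min(1,2/d)}$, whereas the best LDP mechanism and the best additive LIP noise both reach only $e^{-2\epsilon/(d+2)}$.**

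## I. Introduction

Local differential privacy (LDP) [1], [2] protects a user's data from an untrusted collector without reference to a prior. Its noise mechanisms are well studied. For a bounded scalar, the best additive noise is the staircase noise, whose variance has order $e^{-2\epsilon/3}$ for large $\epsilon$ [3].

Context-aware notions instead limit how far a release can move a given prior. Information privacy [4] and local information privacy (LIP) [5] bound the ratio of posterior to prior from both sides, and pointwise maximal leakage (PML) [6] bounds it from above. Mechanisms for these notions have been optimized mainly on finite alphabets [5], [7], [8].

Seif, Tandon and Li [9] asked for a general purpose noise mechanism for LIP. They calibrated a bounded Laplacian mechanism to the smallest prior probability, and their gain over LDP vanishes as the alphabet becomes fine. They left open the design of *instance dependent* mechanisms, which give less noise to likelier values. Adapting noise to population density is a familiar idea in location privacy [10], [11]. To our knowledge, the optimal way to do so under LIP, and the resulting gain, have not been determined.

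The analogous question in quantization is answered by Zador's theorem [12], [13]. The closest result to ours is due to Kreitmeier and Linder [14]. Their Rényi entropy constraint of order $-\infty$ bounds the cell probabilities of a deterministic scalar quantizer from below, and leads to the functional $\int p^{1-r}$. The functional $\int p^{1-r/d}$ also governs nearest neighbor graphs [15]. These works do not optimize over randomized mechanisms or impose the two-sided LIP constraint.

Contributions: The privacy guarantees below are exact. The optimality statements concern a fixed prior and $\epsilon\to\infty$.

1) We construct an instance dependent LIP mechanism for every prior on $\mathbb R^d$ and every $\epsilon\ge\log5$. Its output has the same law as its input.

2) We prove a Zador theorem for LIP, under a moment condition or support conditions (Theorems 1 and 2). It holds in every norm, allows singular parts, and extends to priors on curves and surfaces. The same mechanism approaches the optimum for all the powers $r$ covered.

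3) Under the same conditions we find the exact asymptotics of the best LDP mechanism, even one designed with knowledge of the prior (Theorem 3).

4) We determine the price of instance independence (Theorem 4). In mean square error, additive noise gains at most a constant factor over LDP for smooth compactly supported densities. For positive continuous densities on smooth convex bodies, we find its exact asymptotics.

## II. Privacy Definitions and Properties

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, let $B(x,t)$ be its closed balls, and let $V$ be the volume of $B(0,1)$. The data $X$ has prior $P$, whose support $S$ is not a single point. We write $X'$ for an independent copy of $X$, and $p$ for the density of the absolutely continuous part of $P$.

A mechanism is a Markov kernel $(Q_x)_{x\in S}$ with output $Y\in\mathbb R^d$ and output law $P_Y$. Inequalities between measures hold on all Borel sets. The letters $c,C$ denote positive constants that do not depend on $\epsilon$.

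### A. Context-free privacy notion

*Definition 1:* ($\epsilon$-LDP [2]). A mechanism is $\epsilon$-LDP if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'\in S$.

### B. Context-aware privacy notions

*Definition 2:* ($\epsilon$-LIP [5]). A mechanism is $\epsilon$-LIP if
$$e^{-\epsilon}P_Y\le Q_x\le e^{\epsilon}P_Y\qquad\text{for all }x\in S.\tag{1}$$
The upper inequality alone is $\epsilon$-PML [6].

*Remark 1:* Every $\epsilon$-LDP mechanism is $\epsilon$-LIP, and every $\epsilon$-LIP mechanism is $2\epsilon$-LDP [5].

Fix $r>0$. Let $D_{\rm LIP}$ and $D_{\rm LDP}$ be the infima of the distortion $\mathbb E\|Y-X\|^r$ over the two classes. Let $D_{\rm add}$ be the infimum over $\epsilon$-LIP mechanisms of the form $Y=X+N$, with $N$ independent of $X$ and no post-processing. Mean square error (MSE) means $r=2$ with the Euclidean norm $|\cdot|$.

The next Proposition shows that context can enlarge the explained variance by only a constant factor. We will see that it can reduce the residual error exponentially.

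*Proposition 1:* If $Q$ is $\epsilon$-LIP, then $Q'_x=(Q_x+P_Y)/2$ is $\epsilon$-LDP. Consequently, for MSE and $\sigma^2=\mathbb E|X-\mathbb EX|^2<\infty$,
$$\sigma^2-D_{\rm LIP}\le4(\sigma^2-D_{\rm LDP}).$$

*Proof:* The measure $Q'_x$ lies between $\frac12(1+e^{-\epsilon})P_Y$ and $\frac12(1+e^{\epsilon})P_Y$, whose ratio is $e^\epsilon$. Passing from $Q$ to $Q'$ preserves $P_Y$ and halves $\mathbb E[X\mid Y]-\mathbb EX$. Releasing the conditional mean gives the inequality. ■

## III. Preliminaries on Instance Dependent Mechanisms

We first describe the priors that our analysis covers.

*Definition 3:* (Regular Prior). For an integer $1\le m\le d$, the prior is *$m$-regular* if the following hold.

(R1) For $L\ge1$ and $0<t\le L$, any subset of $S\cap B(0,L)$ with pairwise distances above $t$ has at most $C(L/t)^m$ points.

(R2) For $P$-almost every $x$, the limit
$$\theta(x)=\lim_{t\to0}t^{-m}P(B(x,t))$$
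exists in $(0,\infty]$, and, when it is finite,
$$\limsup_{t\to0}\ \sup_{y\in B(x,t)}t^{-m}P(B(y,t))\le\theta(x).\tag{2}$$

Let $S_0$ and $S_\infty$ be the sets where (R2) holds with $\theta<\infty$ and with $\theta=\infty$. We put $1/\infty=0$.

*Remark 2:* **Every prior on $\mathbb R^d$ is $d$-regular.** Volume comparison gives (R1). Differentiation of measures [16, Ch. 2] gives (R2), with $\theta=Vp$ on the absolutely continuous part and $\theta=\infty$ on the singular part.

A prior is also $m$-regular if it has a density with respect to $m$-dimensional Hausdorff measure on a finite union of Lipschitz images of $[0,1]^m$. A road network is an example with $m=1$. Here (R1) is inherited from the cube. At almost every $x$, the measures $t^{-m}P(x+t\,\cdot)$ converge vaguely to a uniform measure on an $m$-dimensional subspace [16, Thm. 2.83]. This gives (R2), since the central section of a ball is the largest of its parallel sections by Brunn's theorem.

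For $k\ge2$, define the *mass radius*
$$\rho_k(x)=\min\{t\ge0:P(B(x,t))\ge1/k\},$$
as in geometric inference [17]. This function is 1-Lipschitz and tends to infinity with $\|x\|$. The open ball of radius $\rho_k(x)$ around $x$ has mass at most $1/k$. As $k\to\infty$, we have $\rho_k\downarrow0$ on $S$, and
$$k^{1/m}\rho_k(x)\to\theta(x)^{-1/m}\qquad\text{on }S_0\cup S_\infty.\tag{3}$$

The next Lemma is a standard greedy covering argument, of the kind used in anonymous clustering [18].

*Lemma 1:* Let $j\ge2$ and $R=\rho_j+j^{-2}$. Then $S$ has a finite Borel partition into cells of mass at least $1/j$, such that $\|x-z\|\le3R(x)+3R(z)$ whenever $x,z$ share a cell.

*Proof:* Starting from $S$, repeatedly select a remaining point $v$ that minimizes $R$, and delete all $x$ with $\|x-v\|<3R(x)$. The remaining set stays closed, so the minimum exists. If $v'$ is selected after $v$, then $\|v-v'\|\ge3R(v')\ge3R(v)$. The balls $B(v,R(v))$ are therefore disjoint. Each has mass at least $1/j$, so the process stops.

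Assign each point to a nearest selected point. The cell of $v$ contains $S\cap B(v,R(v))$, and every $x$ is within $3R(x)$ of its selected point. ■

Simply sampling from the prior on $B(x,\rho_k(x))$ distorts the output law, and can therefore violate (1). The following mechanism repairs this locally.

*Definition 4:* (Mutual Neighbor Mechanism $\mathcal M_\eta$). Let $0<\eta\le1/3$, put
$$j=\eta(e^\epsilon+1),\qquad k=(1-2\eta)(e^\epsilon+1),$$
and assume $j\ge2$. Let $\Gamma(x)$ be the cell of $x$ in Lemma 1. Write $x\sim z$ if $\|x-z\|<\min\{\rho_k(x),\rho_k(z)\}$, and set
$$\ell(x)=1-kP\{z:z\sim x\}\in[0,1],\qquad \ell_\Gamma=\mathbb E[\ell(X)\mid X\in\Gamma].$$
On input $x$, the mechanism takes three steps.

1) Draw $Z$ from the law whose density with respect to $P$ is
$$a(x,z)=k\,\mathbf 1\{x\sim z\}+\ell(x)\frac{\mathbf 1\{z\in\Gamma(x)\}}{P(\Gamma(x))}.$$

2) Let $\Gamma=\Gamma(Z)$. With probability $1/(1+\ell_\Gamma)$, put $W=Z$. Otherwise draw $W$ from $\Gamma$ with $P$-density proportional to $\ell$.

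3) With probability $1-e^{-\epsilon}$, release $Y=W$. Otherwise release a fresh sample from $P$.

Step 3 is the prior-aware randomized response of [5].

*Lemma 2:* For every prior, $\mathcal M_\eta$ is $\epsilon$-LIP and $P_Y=P$. Moreover, $W$ has law $P$, the law of $Z$ is at most $2P$, and
$$\|Z-X\|+\|W-Z\|\le6\big(R(X)+R(Z)+R(W)\big).\tag{4}$$

*Proof:* Since $\sim$ is symmetric, $Z$ has $P$-density $1-\ell(z)+\ell_{\Gamma(z)}\le2$. In particular, $\Pr(Z\in\Gamma)=P(\Gamma)$ for each cell. Given $X=x$, the $P$-density of $W$ at $y\in\Gamma$ is
$$\frac{a(x,y)+\ell(y)\Pr(Z\in\Gamma\mid X=x)/P(\Gamma)}{1+\ell_\Gamma}\le k+2j=e^\epsilon+1.$$
Its average over $x$ is $(1-\ell(y)+\ell_\Gamma+\ell(y))/(1+\ell_\Gamma)=1$. Thus $W$ and $Y$ have law $P$, and
$$e^{-\epsilon}\le \frac{dQ_x}{dP}\le e^{-\epsilon}+(1-e^{-\epsilon})(e^\epsilon+1)=e^\epsilon.$$
Finally, (4) follows from Lemma 1 and $\rho_k\le R$. ■

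## IV. Main Results and Discussions

All limits in this Section are as $\epsilon\to\infty$ with $P$ fixed. The proofs are in the Appendix. Our first result identifies the best error distribution. On $\{X\in S_0\}$, define the normalized error
$$T=e^\epsilon\,\theta(X)\,\|Y-X\|^m.$$

*Theorem 1:* Let $P$ be $m$-regular, let $A\subseteq S_0$ be Borel, and let $0<u<1$.

(i) Every family of $\epsilon$-LIP mechanisms with $Y-X\to0$ in probability satisfies
$$\limsup\Pr(X\in A,\ T\le u)\le uP(A).\tag{5}$$

(ii) The mechanism $\mathcal M_\eta$ satisfies
$$\lim\Pr\big(X\in A,\ (1-2\eta)T\le u\big)=uP(A).$$

The next Theorem is our main result. Put
$$\Lambda=\frac{m}{m+r}\,\mathbb E\big[\theta(X)^{-r/m}\big].$$
For $m=d$ this is
$$\Lambda=\frac{d}{d+r}\,V^{-r/d}\int_{\{p>0\}}p(x)^{1-r/d}\,dx.$$

*Theorem 2:* Let $P$ be $m$-regular. In particular, $P$ may be any prior when $m=d$.

(a) If $r<m$ and $\mathbb E\|X\|^s<\infty$ for some $s>rm/(m-r)$, then
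$$\lim e^{\epsilon r/m}D_{\rm LIP}=\Lambda.$$

(b) Let $r=m$ and let $S$ be compact. Suppose either that $m=d$ and $p>0$ Lebesgue-almost everywhere on $S$, or that $P(B(x,t))\ge ct^m$ for all $x\in S$ and $t\le1$. Then
$$\lim e^{\epsilon}D_{\rm LIP}=\Lambda+\mathbb E\|X-X'\|^r.$$

(c) If $r>m$ and $S$ is compact, then
$$\lim e^{\epsilon}D_{\rm LIP}=\mathbb E\|X-X'\|^r.$$

These limits are finite, and $\mathcal M_\eta$ attains each within a factor $(1-2\eta)^{-r/m}$. In cases (a) and (b), every family of $\epsilon$-LIP mechanisms that attains the limit satisfies $\Pr(X\in A,\ T\le u)\to uP(A)$ for all $A,u$ as in Theorem 1.

For a prior with a density and $r\le d$, the noise radius at $x$ is thus forced to be $(Ve^\epsilon p(x))^{-1/d}$, whatever the value of $r$. This makes precise the suggestion of [9] that likely values should receive less noise. For $r>d$, the leading cost comes instead from the lower inequality in (1). Zador's constant involves an optimal partition of space, whereas $\Lambda$ is explicit because a randomized mechanism can use overlapping balls.

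*Remark 3:* The moment threshold in (a) cannot be lowered without losing the rate. For $m=d$ and $s_0=rd/(d-r)$, the density proportional to $(1+\|x\|)^{-d-s_0}$ has all moments below $s_0$, but $\Lambda=\infty$. The converse proof uses no moments, so $e^{\epsilon r/d}D_{\rm LIP}\to\infty$.

*Remark 4:* (Finite Alphabets). Suppose that rounding moves $X$ by at most $h$. An LIP mechanism for the rounded value is LIP for $X$. Conversely, a mechanism for $X$ can be applied after resampling $X$ given its rounded value. For $r\ge1$, the two values of $D_{\rm LIP}^{1/r}$ therefore differ by at most $h$, so Theorem 2 also describes sufficiently fine grids.

We next give the context-free benchmark. Let $\Phi(y)=\mathbb E\|X-y\|^r$.

*Theorem 3:* Let $P$ be $m$-regular. If $S$ is compact, or if the hypothesis of Theorem 2(a) holds, then
$$\lim e^{\epsilon r/(m+r)}D_{\rm LDP}=\mathbb E\left[\left(\frac{(m+r)\,\Phi(X)}{r\,\theta(X)}\right)^{r/(m+r)}\right]<\infty.$$

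We now turn to instance independent noise. Suppose that $S$ is a convex body with $C^1$ boundary, or an interval if $d=1$. For $x\in\partial S$ with outer normal $n_x$, put $H_x=\{v:\langle v,n_x\rangle\ge0\}$. For interior $x$, put $H_x=\mathbb R^d$. Let $\mathcal F$ consist of the probability densities $f$ such that, for each $x\in S$,
$$f(z)\le p(x)\int_{z+H_x}f\qquad\text{for almost every }z.\tag{6}$$
For a uniform prior, (6) bounds the noise density by a multiple of its own halfspace depth [19]. With $p=0$ off $S$, define
$$\bar p(z)=\sup_{x\in S}p(x+z),\qquad \alpha=\int\|z\|^r\bar p(z)\,dz,\qquad\beta=\inf_{f\in\mathcal F}\int\|z\|^rf(z)\,dz.$$

*Theorem 4:*

(i) If $S$ is unbounded, no additive mechanism is $\epsilon$-LIP for any $\epsilon$.

(ii) If $S$ is compact and $P$ has a density with $p(x)\le C\|x-x_0\|^r$ for some $x_0\in S$ and all $x$, then
$$D_{\rm add}=\Theta\big(e^{-\epsilon r/(d+r)}\big).$$

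(iii) If $S$ is a convex body with $C^1$ boundary and $P$ has a density that is positive and continuous on $S$, then $0<\alpha,\beta<\infty$ and
$$D_{\rm add}=(1+o(1))\big(\alpha e^{-\epsilon}+\beta e^{-\epsilon r/d}\big).$$

*Corollary 1:* For MSE and a uniform prior on a Euclidean ball,
$$\lim\frac{D_{\rm add}}{D_{\rm LIP}}=\begin{cases}4,&d=1,\\ 8,&d=2,\\ 10\,(2/3)^{2/3}\,|{\rm Ai}'(0)|/{\rm Ai}(0)\approx5.56,&d=3,\end{cases}$$
where Ai is the Airy function.

Finally, varying only the scale of a Laplacian mechanism, as proposed in [9], cannot give an exponential rate.

*Proposition 2:* Let $d=1$ and $S\subseteq I$ for a compact interval $I$. Let $Q_x$ have density proportional to $e^{-|y-x|/b(x)}$ on $I$, for any measurable $b>0$. If $Q$ is $\epsilon$-LIP, its MSE is at least $c(1+\epsilon)^{-2}$, where $c$ depends only on $P$ and $I$.

*Remark 5:* (Comparison of Utility). Let $P$ have a compactly supported density in $C^2(\mathbb R^d)$ that is positive almost everywhere on $S$. The density and its gradient vanish on $\partial S$, so Theorem 4(ii) applies with $r=2$. We obtain the following orders.

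| Class of mechanisms | Least MSE |
|---|---|
| LIP, bounded Laplacian with any scale $b(x)$, $d=1$ | at least $c\,\epsilon^{-2}$ |
| LDP, unrestricted | $\Theta(e^{-2\epsilon/(d+2)})$ |
| LIP, additive | $\Theta(e^{-2\epsilon/(d+2)})$ |
| LIP, unrestricted | $\Theta(e^{-\epsilon\min(1,2/d)})$ |

For these priors, context improves the exponent only when the noise depends on the instance. In the plane it doubles the exponent, which is the most that Remark 1 permits. Under a mutual information constraint, by contrast, additive noise is asymptotically optimal [20].

*Remark 6:* (Numerical Comparison). The limit can be accurate at moderate $\epsilon$. Let $P$ be uniform on $[0,1]$, and let $K=e^\epsilon+1$ be an integer. Every LIP posterior has the form $e^{-\epsilon}P+(1-e^{-\epsilon})\pi$, where $\pi$ has density at most $K$ and hence variance at least $1/(12K^2)$. Equal bins followed by step 3 attain this bound. Therefore the least MSE is
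$$\tfrac1{12}\big[1-(1-e^{-\epsilon})^2(1-K^{-2})\big].$$
The value $e^{-\epsilon}/6$ from Theorem 2 exceeds it by about $3.2\%$ at $\epsilon=\log7$, and by about $0.5\%$ at $\epsilon=\log20$.

## V. Conclusion

We determined the optimal instance dependent noise for LIP at high resolution, and compared it with the best LDP mechanism and the best additive noise. The optimality theorems are asymptotic and give no general rate of convergence. Theorem 2 also leaves out unbounded priors when $r\ge m$, such as a planar Gaussian prior under MSE. Both questions are natural next steps.

## Appendix

### A. Auxiliary facts

Call a compact set $F\subseteq S_0$ *good* if $\theta$ is continuous on $F$ and, as $t\to0$,
$$P(B(y,t))\le(1+o(1))\,\theta(x)t^m\quad\text{uniformly over }x\in F,\ y\in B(x,t).\tag{7}$$
By (2) and the theorems of Lusin and Egorov, every Borel $A\subseteq S_0$ contains good sets $F$ with $P(A\setminus F)$ arbitrarily small.

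Next, suppose that $U_\epsilon,U'_\epsilon$ have laws at most $2P$ and that $U_\epsilon-U_\epsilon'\to0$ in probability. Then
$$\Pr(U_\epsilon\in A,\ U_\epsilon'\notin A)\to0\quad\text{for every Borel set }A.\tag{8}$$
This follows by approximating $\mathbf 1_A$ in $L^1(P)$ by bounded uniformly continuous functions.

*Lemma 3:* In cases (a) and (b) of Theorem 2, the variables $\xi_j=j^{r/m}\rho_j(X)^r$ are asymptotically uniformly integrable:
$$\lim_{M\to\infty}\limsup_{j\to\infty}\mathbb E[\xi_j;\ \xi_j>M]=0.$$
In case (c), $j\,\mathbb E\rho_j(X)^r\to0$.

*Proof:* Let $L\ge1$ satisfy $P(B(0,L))\ge1/2$, and put
$$E=\{x\in S\cap B(0,L):\rho_j(x)>t\}.$$
This set is empty if $t\ge2L$. Otherwise, take a maximal subset of $E$ with pairwise distances above $t$. The balls of radius $t$ around its points cover $E$, and each has mass below $1/j$. Hence (R1), used with radius $2L$, gives
$$P(E)\le C(L/t)^m/j\qquad\text{for all }t>0.\tag{9}$$

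In case (a), take $t=zj^{-1/m}$ and $L=z^{m/(m+s)}$ for large $z$. Together with Markov's inequality for $\|X\|$, this gives
$$\Pr\big(j^{1/m}\rho_j(X)>z\big)\le Cz^{-ms/(m+s)}.$$
Since $ms/(m+s)>r$, the claim follows.

If $S$ is compact, then $\delta_j=\max_S\rho_j\to0$ by Dini's theorem. In case (c), (9) gives
$$j\,\mathbb E\rho_j(X)^r\le C\int_0^{\delta_j}t^{r-m-1}\,dt\to0.$$

In case (b), the second alternative makes $\xi_j$ uniformly bounded. Consider the first alternative. If $\|x-y\|<\rho_j(x)/2$, then $\rho_j(y)>\rho_j(x)/2>\|x-y\|$. For fixed $y$, the set of such $x$ therefore has mass at most $1/j$. Integrating over $y$ gives
$$V2^{-d}\,\mathbb E[\xi_j;\ \xi_j>M]\le{\rm vol}\{y:{\rm dist}(y,S)\le\delta_j,\ j\rho_j(y)^d>2^{-d}M\}.$$
For Lebesgue-almost every $y\in S$, we have $j\rho_j(y)^d\to1/(Vp(y))$. The limit superior of the right side is thus at most ${\rm vol}\{y\in S:Vp(y)\le2^d/M\}$, which tends to zero as $M\to\infty$. ■

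### B. Proof of Theorem 1

*Part (i).* It suffices to prove (5) for a good set $F$. For $y\in\mathbb R^d$, consider the compact set
$$F_y=\{x\in F:e^\epsilon\theta(x)\|x-y\|^m\le u\}.$$
It is empty unless ${\rm dist}(y,F)\le Ce^{-\epsilon/m}$. If it is nonempty, let $x_0$ be a point of $F_y$ farthest from $y$. By (7), uniformly in $y$,
$$P(F_y)\le P\big(B(y,\|x_0-y\|)\big)\le(1+o(1))\,ue^{-\epsilon}.$$
This includes the case $x_0=y$, because points of $S_0$ are not atoms. The upper inequality in (1) now gives
$$\Pr(X\in F,\ T\le u)\le e^\epsilon\int P(F_y)\,P_Y(dy)\le(1+o(1))\,u\Pr\big({\rm dist}(Y,F)\le Ce^{-\epsilon/m}\big).$$
Since $F$ is closed and $Y-X\to0$ in probability, the last probability has limit superior at most $P(F)$.

*Part (ii).* Fix $x\in S_0$, and put $t=(u/(k\theta(x)))^{1/m}$. For large $k$, (2) gives $P(B(z,t))<1/k$ for every $z\in B(x,t)$. Thus $\rho_k>t$ on $B(x,t)$, so every $z$ in that ball satisfies $z\sim x$. It follows that
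$$\ell(x)\le1-kP(B(x,t))\to1-u.$$
As $u<1$ is arbitrary, $\ell(x)\to0$. Consequently,
$$\Pr(\|Z-x\|\le t\mid X=x)=kP(B(x,t))+O(\ell(x))\to u.\tag{10}$$

It remains to show that steps 2 and 3 rarely act when $X\in S_0$. Since $R\to0$ on $S$, Lemma 2 shows that $Z-X$ and $W-X$ tend to zero in probability. By (8), $\Pr(X\in S_0,\ W\notin S_0)\to0$. The probability that step 2 resamples and produces $W\in S_0$ is
$$\int_{S_0}\frac{\ell(y)}{1+\ell_{\Gamma(y)}}\,P(dy)\to0.$$
Step 3 resamples with probability $e^{-\epsilon}$. The claim follows from (10), dominated convergence, and $ke^{-\epsilon}\to1-2\eta$. ■

### C. Proof of Theorem 2

*Achievability.* For $\mathcal M_\eta$,
$$\mathbb E\|Y-X\|^r=e^{-\epsilon}\,\mathbb E\|X-X'\|^r+(1-e^{-\epsilon})\,\mathbb E\|W-X\|^r.\tag{11}$$
In case (c), Lemmas 2 and 3 show that the second term is $o(e^{-\epsilon})$.

Consider cases (a) and (b). By (8), outside an event of vanishing probability, $X\in S_\infty$ implies $Z,W\in S_\infty$. Then (3) and (4) show that $k^{1/m}\|W-X\|\mathbf 1_{S_\infty}(X)\to0$ in probability. Combining this with the proof of Theorem 1(ii), we obtain
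$$k^{1/m}\|W-X\|\ \to\ (U/\theta(X))^{1/m}\quad\text{in distribution},$$
where $U$ is uniform on $[0,1]$ and independent of $X$. The ratio $k/j$ is fixed, so Lemmas 2 and 3 give asymptotic uniform integrability of the $r$th powers. Hence
$$k^{r/m}\,\mathbb E\|W-X\|^r\to\Lambda<\infty.$$
Substituting in (11) and letting $\eta\to0$ gives the upper bounds.

*Converse.* We may restrict attention to mechanisms whose distortion tends to zero. Then $Y-X\to0$ in probability, and $P_Y\to P$ weakly. By (5) and Fatou's lemma, for Borel $A\subseteq S_0$,
$$\liminf\mathbb E\big[\min(T,1)^{r/m};\ X\in A\big]\ge P(A)\int_0^1(1-u)\,d(u^{r/m})=\frac{m}{m+r}P(A).\tag{12}$$
Fix $\gamma>0$, and note that $\Pr(\|Y-X\|>\gamma)\to0$. Approximating $\theta^{-r/m}$ from below by simple functions and applying (12), we get
$$\liminf e^{\epsilon r/m}\,\mathbb E\big[\|Y-X\|^r;\ \|Y-X\|\le\gamma\big]\ge\Lambda.\tag{13}$$
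The lower inequality in (1), with lower semicontinuity under weak convergence, gives
$$\liminf e^{\epsilon}\,\mathbb E\big[\|Y-X\|^r;\ \|Y-X\|>\gamma\big]\ge\mathbb E\big[\|X-X'\|^r;\ \|X-X'\|>\gamma\big].\tag{14}$$
Let $\gamma\to0$. Then (13) proves (a), (14) proves (c), and their sum proves (b).

*Necessity of the error law.* Suppose that $\Pr(X\in A,\ T\le u)\le uP(A)-\delta$ along a subsequence, with $\delta>0$. After shrinking $A$ and $\delta$, we may assume that $\theta^{-r/m}\ge c$ on $A$. By monotonicity, the bound (5) then has slack at least $\delta/2$ throughout $[u-\delta/2,u]$. Hence (12) is strict for $A$.

Write $\theta^{-r/m}$ as $c\mathbf 1_A$ plus a nonnegative function. The argument for (13) then gives a strictly larger bound, by an amount independent of $\gamma$. Such a family cannot attain the limit in (a) or (b). ■

### D. Proof of Theorem 3

The function $\Phi$ is continuous, and $\inf\Phi>0$. Put
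$$\tau=e^{-\epsilon/(m+r)},\qquad w=\left(\frac{(m+r)\Phi}{r\theta}\right)^{1/(m+r)}.$$
We must show that $\tau^{-r}D_{\rm LDP}\to\mathbb Ew(X)^r$. Let $F$ be a good set, and write $|\nu|$ for the total mass of a measure $\nu$.

*Converse.* For an $\epsilon$-LDP mechanism, let $\nu$ be $e^{-\epsilon}$ times the least measure dominating all $Q_x$. Then $\nu\le Q_x\le e^\epsilon\nu$.

Fix $0<\delta<1$, and let $\phi=(1-\delta)\tau^rw^r\mathbf 1_F$. We claim that, for large $\epsilon$,
$$e^\epsilon\,\mathbb E\big(\phi(X)-\|X-y\|^r\big)_+\le\Phi(y)\qquad\text{for all }y.\tag{15}$$
Only points of $F$ within $O(\tau)$ of $y$ contribute. If $x_0$ is one of them, uniform continuity gives $\phi\le t_0^r$ at all of them, where $t_0^r=(1-\delta/2)\tau^rw(x_0)^r$. By (7), the left side of (15) is at most
$$e^\epsilon\int_0^{t_0}P(F\cap B(y,t))\,d(t^r)\le(1+o(1))\,e^\epsilon\frac{r\,\theta(x_0)}{m+r}\,t_0^{m+r}\le(1+o(1))(1-\delta/2)\,\Phi(x_0).$$
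These estimates are uniform in $y$, and $\Phi(x_0)/\Phi(y)\to1$ uniformly. This proves (15).

Integrate the inequality $\|x-y\|^r\ge\phi(x)-(\phi(x)-\|x-y\|^r)_+$ against $(Q_x-\nu)(dy)P(dx)$. Using (15), we find
$$\mathbb E\|Y-X\|^r-\int\Phi\,d\nu\ \ge\ (1-|\nu|)\,\mathbb E\phi(X)-\int\Phi\,d\nu.$$
The distortion is also at least $|\nu|\inf\Phi$, so we may assume $|\nu|\to0$. Letting $\delta\to0$ and $P(S_0\setminus F)\to0$ gives the lower bound.

*Achievability.* For large $n$ there are a probability measure $\lambda_n$ and a kernel $K_x\le n\lambda_n$ with two properties: $\int\Phi\,d\lambda_n$ is bounded, and the variables $n^{r/m}\int\|X-y\|^rK_X(dy)$ are asymptotically uniformly integrable.

For compact $S$, round to a net of at most $n$ points and radius $O(n^{-1/m})$, which (R1) provides, and take $\lambda_n$ uniform on the net. Otherwise take $\lambda_n=P$ and $K_x=P(\,\cdot\mid B(x,\rho_n(x)))$, and apply Lemma 3.

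Fix $\gamma>0$, put $n=\gamma\tau^{-m}$, and define
$$\nu_1=\tau^r\left(\frac{\mathbf 1_F}{\theta w^m}+\gamma\right)P,\qquad\nu=\nu_1+\gamma\tau^r\lambda_n.$$
Let $B_x=B(x,\tau w(x))$ for $x\in F$, and $B_x=B(x,\gamma\tau)$ otherwise. If $e^\epsilon\nu_1(B_x)\ge1$, let $K'_x$ be the normalized restriction of $\nu_1$ to $B_x$. Otherwise let $K'_x=K_x$. In both cases $K_x'\le e^\epsilon\nu$. For large $\epsilon$ we have $e^{-\epsilon}\le|\nu|\le1$, so
$$Q_x=\nu+(1-|\nu|)K'_x$$
lies between $\nu$ and $e^\epsilon\nu$. It is therefore $\epsilon$-LDP.

For $P$-almost every $x\in F$, differentiation of measures gives $P(B(x,t)\setminus F)=o(t^m)$. Hence, for $0<v\le1$,
$$e^\epsilon\nu_1\big(B(x,v\tau w(x))\big)\to v^m\big(1+\gamma\theta(x)w(x)^m\big).$$
For $x\in S_\infty$, we have $e^\epsilon\nu_1(B_x)\to\infty$. Thus the probability of the case $K'_X=K_X$ has limit superior at most $P(S_0\setminus F)$.

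After division by $\tau^r$, the contributions to the distortion are bounded in the limit as follows.

- The term $\nu$ contributes at most $\frac r{m+r}\mathbb E[w^r;F]+C\gamma$.
- The restrictions of $\nu_1$ contribute at most $\frac m{m+r}\mathbb E[w^r;F]+\gamma^r$.
- For fixed $\gamma$, the contribution of $K$ is finite, and it tends to zero with $P(S_0\setminus F)$ by uniform integrability.

The total is finite for any fixed $F$ and $\gamma$, so the converse gives $\mathbb Ew(X)^r<\infty$. Letting $P(S_0\setminus F)\to0$ and then $\gamma\to0$ completes the proof. ■

### E. Proof of Theorem 4

Let $\Delta={\rm diam}\,S$, and let $\psi$ be the probability density proportional to $e^{-\|z\|}$. Note that $\psi(z+v)\ge e^{-\|v\|}\psi(z)$. For a function $f$, write $f_t(z)=t^{-d}f(z/t)$.

*Parts (i) and (ii).* For an additive mechanism, (1) gives
$$\Pr(\|N\|\le t)\le e^\epsilon P_Y(B(x,t))\qquad\text{for all }x\in S,\ t\ge0.$$
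Letting $\|x\|\to\infty$ proves (i). For (ii), take $x=x_0$ and $t^r=2\,\mathbb E\|N\|^r$. Then
$$\tfrac12\le Ce^\epsilon t^d\,\mathbb E(\|N\|+t)^r\le C'e^\epsilon t^{d+r},$$
which is the lower bound.

For the upper bound, put $\tau=e^{-\epsilon/(d+r)}$ and use the noise density proportional to $\tau^{-d}\mathbf 1_{B(0,\tau)}+M\tau^r\psi$. Its likelihood ratios under shifts of norm at most $\Delta$ are bounded by $e^\Delta+Ce^\epsilon/M$. For a large constant $M$ and all large $\epsilon$, it is $\epsilon$-LDP and has distortion $O(\tau^r)$.

*Part (iii).* Since $P_Y$ has a density, LIP forces $N$ to have a density $h$. Condition (1) becomes
$$e^{-\epsilon}(h*p)(x+z)\le h(z)\le e^\epsilon(h*p)(x+z)\tag{16}$$
for each $x\in S$ and almost every $z$. This condition is unchanged when $h$ is multiplied by a positive constant.

Convexity gives $P(B(x,t))\ge ct^d$ for $x\in S$ and $t\le1$. Members of $\mathcal F$ are bounded by $\max p$, and $\psi_L\in\mathcal F$ for large $L$, so $0<\beta<\infty$. Also $\bar p$ is bounded, positive on $S-S$ and zero elsewhere, so $0<\alpha<\infty$.

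*Achievability, step 1: the upper inequality.* Fix $\gamma>0$ and $f\in\mathcal F$ with a finite $r$th moment. For large $L$, put
$$\kappa=L^{-r-1}+\int_{\|z\|>L}f,\qquad g=f\mathbf 1_{B(0,L)}+C_0\kappa\psi_L.$$
Here $C_0\ge1$ is chosen so that $C_0\psi$ has mass at least one on every halfspace that meets $B(0,1)$. We have $\int g\ge1$ and $\kappa L^r\to0$. Thus $\int g\to1$ and $\int\|z\|^rg\to\int\|z\|^rf$ as $L\to\infty$.

Define
$$J(z)=\inf_{x\in S}p(x)\int_{z+H_x}g,\qquad I_t(x,z)=\int g(z+v)\,p(x-tv)\,dv=(g_t*p)(x+tz).$$
The function $J$ is positive and continuous, and its infimum may be taken over a countable set. By (6) and the choice of $C_0$, we have $f\le J$ almost everywhere on $B(0,L)$.

Suppose that $t_n\to0$, $x_n\to x$ in $S$, and $z_n\to z$. Let $v$ be interior to $H_x$. Since the boundary is $C^1$, the point $x-sv$ is interior to $S$ for some $s>0$. Hence $x_n-sv\in S$ for large $n$, and convexity gives $x_n-t_nv\in S$. Fatou's lemma and continuity of translation in $L^1$ now give $\liminf I_{t_n}(x_n,z_n)\ge J(z)$. By compactness,
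$$J(z)\le(1+o(1))\,I_t(x,z)\quad\text{uniformly on }S\times B(0,L)\text{ as }t\to0.$$

For $tL\le1$ and every $z$, we also have
$$\int\psi_L(z+v)\,p(x-tv)\,dv\ge e^{-1}\psi_L(z)\,t^{-d}P(B(x,tL))\ge cL^d\psi_L(z).$$
Combining the two bounds gives $g(z)\le(1+\gamma)I_t(x,z)$ for almost every $z$, once $L$ is large and $t$ is small. With $t^d=(1+\gamma)e^{-\epsilon}$, the function $g_t$ therefore satisfies the upper inequality in (16).

*Achievability, step 2: the lower inequality.* Put
$$q=g_t*\bar p+\gamma\psi,\qquad h=g_t+e^{-\epsilon}q.$$
The function $g$ is bounded by a multiple of $\psi_L$, and $\bar p$ has compact support. Hence $\gamma\psi\le q\le C\psi$ when $tL\le1/2$, with $C$ independent of $t$. So $q$, and therefore $h$, satisfies the upper inequality in (16) for large $\epsilon$. For large $\epsilon$ we also have
$$(h*p)(x+z)\le(g_t*\bar p)(z)+Ce^{\Delta-\epsilon}\psi(z)\le q(z)\le e^\epsilon h(z).$$
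Thus $h/\int h$ is an $\epsilon$-LIP noise density. Since $\int h\ge1$, its distortion is at most
$$t^r\int\|z\|^rg+e^{-\epsilon}\left(\alpha\int g+\gamma\int\|z\|^r\psi+o(1)\right).$$
Let $L\to\infty$ and $\gamma\to0$, and optimize over $f$.

*Converse.* Take noises that are optimal within a factor $1+o(1)$. Then $N\to0$ in probability, so $h*p\to p$ in $L^1$. Fix $\gamma>0$ and a dense sequence $(x_i)$ in $S$. The lower inequality in (16) and Fatou's lemma give
$$\liminf e^\epsilon\,\mathbb E\big[\|N\|^r;\ \|N\|>\gamma\big]\ge\int_{\|z\|>\gamma}\|z\|^r\max_{i\le n}p(x_i+z)\,dz.\tag{17}$$
For $z$ interior to $S-S$, the set $S\cap(S-z)$ is a convex body, so the maximum increases to $\bar p(z)$. The right side therefore tends to $\alpha$ as $n\to\infty$ and $\gamma\to0$. This settles the case $r>d$.

Now let $r\le d$ and $t=e^{-\epsilon/d}$. By achievability, $N/t$ has bounded $r$th moment. Pass to any subsequence along which its law converges weakly, say to $\mu$. For continuous, compactly supported $\varphi\ge0$ and $x\in S$, (1) gives
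$$\mathbb E\varphi(N/t)\le\mathbb E\int\varphi(N/t-v)\,p(x-tv)\,dv.$$
By convexity and continuity, $p(x-tv)\le(p(x)+o(1))\mathbf 1_{H_x}(v)$ uniformly for bounded $v$. Tightness and boundedness of $p$ then yield
$$\int\varphi\,d\mu\le p(x)\int\varphi(z)\,\mu(z+H_x)\,dz.$$
Hence $\mu$ has a density in $\mathcal F$. It follows that
$$\liminf t^{-r}\,\mathbb E\big[\|N\|^r;\ \|N\|\le\gamma\big]\ge\beta.$$
Together with (17), this proves (iii). ■

### F. Proofs of Corollary 1 and Proposition 2

*Corollary 1.* Scale the ball to have volume one, so that $p=1$ on $S$. For $d=1$, we have $\alpha=2/3$ and $\mathbb E|X-X'|^2=1/6$, giving the ratio 4.

For $d\ge2$, averaging over rotations lets us restrict $\mathcal F$ to radial densities. For these, (6) is equivalent to $f\le\mathcal Kf$, where
$$\mathcal Kf(z)=\int_{\{w:\langle w,z\rangle\ge|z|^2\}}f(w)\,dw.$$

Let $d=2$. The set $\{z:\langle w,z\rangle\ge|z|^2\}$ is a disc of diameter $|w|$. Hence $\int\mathcal Kf=\frac\pi4\int|w|^2f$, which gives $\beta\ge4/\pi$.

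To approach equality, take $L$ large and start from $f^{(0)}=\psi_L$. Let $f^{(n+1)}$ equal $\mathcal Kf^{(n)}$ on $B(0,L)$ and $\psi_L$ elsewhere. The sequence increases. Since $\mathcal Kf(z)\le\int_{|w|\ge|z|}f$, induction bounds it by $e^{\pi(L^2-|z|^2)}$ on the ball. Its limit $f$ satisfies $f=\mathcal Kf$ on the ball, and $f\le\mathcal Kf=\mathcal K\psi_L$ outside. Hence $\int\mathcal Kf\le\int f+O(L^2)$.

Moreover, $f^{(1)}\ge c$ on the ball, so $\int f\ge\int f^{(2)}\ge cL^4$. Normalizing $f$ and letting $L\to\infty$ proves $\beta=4/\pi$. We also have $\alpha=8/\pi$, $\Lambda=1/(2\pi)$ and $\mathbb E|X-X'|^2=1/\pi$, giving the ratio 8.

Let $d=3$. The first coordinate of a radial noise has tail
$$\Psi(t)=2\pi\int_t^\infty(s-t)\,s\,f(s)\,ds.$$
The constraint becomes $\Psi''\le2\pi t\Psi$, with $\Psi(0)=1/2$ and $\Psi(\infty)=0$. Equality holds for
$$\Psi_*(t)=\frac{{\rm Ai}((2\pi)^{1/3}t)}{2\,{\rm Ai}(0)},$$
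which comes from the density $f(z)=\Psi_*(|z|)$. On a maximal interval where $\Psi-\Psi_*<0$, this difference would be concave with zero limits at both ends, which is impossible. Thus $\Psi\ge\Psi_*$, and
$$\beta=12\int_0^\infty t\,\Psi_*(t)\,dt=\frac{6\,|{\rm Ai}'(0)|}{(2\pi)^{2/3}\,{\rm Ai}(0)}.$$
Dividing by $\Lambda=\frac35(4\pi/3)^{-2/3}$ gives the stated ratio. ■

*Proposition 2.* Let $\sigma^2={\rm Var}\,X$. We may assume that the MSE is at most $\sigma^2/4$, so that ${\rm Var}\,Y\ge\sigma^2/4$. For every $x\in S$, the set $E_x=\{y:|y-x|\ge\sigma/4\}$ then satisfies $P_Y(E_x)\ge3\sigma^2/(16|I|^2)$.

Under $Q_x$, the error $|Y-x|$ is a mixture of truncated exponential variables, so $Q_x(E_x)\le e^{-\sigma/(4b(x))}$. The lower inequality in (1) therefore forces $b(x)\ge c/(1+\epsilon)$. The density of $Q_x$ is then at most
$$\frac{e}{\min\{b(x),|I|/2\}}\le C(1+\epsilon).$$
A density bounded by $M$ has second moment at least $1/(12M^2)$ about every point, which proves the claim. ■
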